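# A Short Proof of the Oracle Property in Varying Coefficient Panels with Factor Structure and Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Gao and Peng (2019) state that a group LASSO sieve estimator for varying coefficient panels with interactive effects discards the irrelevant regressors and is asymptotically normal. Their proof expands the estimated factors term by term. We replace it by a low-rank inequality, a bound on two subspace angles and one exact identity. The theorem is false as printed, so we prove it with four corrections and show by counterexample that none can be omitted. The dependence and moment conditions on the errors are unchanged.

## 1 Introduction

Since Bai (2009), least squares with interactive fixed effects has been a standard treatment of cross-sectional dependence. Feng, Gao and Peng (2019), henceforth FGP, combine it with a sieve and a group LASSO penalty to study economic growth. Their main result, Theorem 3.1, asserts selection consistency and pointwise asymptotic normality. We refer throughout to the arXiv version of March 2019 and make no claim about the later journal version.

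A proof meets three problems. The first is to obtain a preliminary rate from a non-convex criterion. FGP bound seven quantities uniformly over the parameter space. We use only that the error in the common component has rank at most twice the number of factors. This device is familiar from reduced rank regression (Bunea, She and Wegkamp, 2011) and from Moon and Weidner (2015).

The second and largest problem is the effect of estimating the factors. Following Bai (2009), FGP split the factor error into eight terms, insert them into the normal equations and split several again. Moon and Weidner (2015) use a perturbation series for eigenvalues instead. Bai and Ng (2020) shorten the theory of the pure factor model with matrix norms. Beyhum and Gautier (2020) work with both estimated projectors, for a two-step estimator with finitely many regressors. Our argument is closest in spirit to the last two, which do not cover the present estimator.

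The third problem is that the sieve dimension grows. A remainder that is small for the coefficient vector need not be small after evaluation at a point.

This paper handles the second and third problems together. The residual matrix is orthogonal to both the estimated factors and the estimated loadings. This gives an exact identity, (A.3) below, whose remainder is bounded through the angles of Wedin (1972). No rotation matrix, eigenvalue limit or expansion of the estimated factors is needed. Beyond elementary linear algebra and probability, the proof uses only the covariance inequality for mixing sequences.

The printed theorem cannot be proved verbatim, because both of its parts admit counterexamples. We therefore derive the actual first-order behaviour of the estimator, and obtain normality from it.

Section 2 gives the model, Section 3 the results and Section 4 the counterexamples. Section 5 concludes. Appendix A states three lemmas and proves the results, Appendix B proves the lemmas, and Appendix C verifies the counterexamples.

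## 2 A Varying Coefficient Model with Factor Structure and Sparsity

For $i\le N$ and $t\le T$, let
$$y_{it}=x_{it}'\beta_0(z_{it})+\gamma_{0i}'f_{0t}+\varepsilon_{it}.\tag{2.1}$$
Here $x_{it}\in\mathbb R^p$ and $z_{it}\in V_z\subseteq\mathbb R$ are observed. The factors $F_0=(f_{01},\dots,f_{0T})'$ and loadings $\Gamma_0=(\gamma_{01},\dots,\gamma_{0N})'$ are not, and each has a known, fixed number $r$ of columns. Only the first $p^*$ coordinates of $\beta_0$ are nonzero. A star marks these coordinates and a dagger marks the others.

Feng, Li, Peng and Tong (2018) study (2.1) with splines, no penalty and cross-sectionally independent errors. The leading term found below has the same form as theirs and as that of Bai (2009).

## 3 Estimation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm sp}$ for the spectral norm, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The projector on the columns of $A$ is $P_A$, and $M_A=I-P_A$. We abbreviate those of $F_0$ to $P_0,M_0$ and those of $\Gamma_0$ to $P_\Gamma,M_\Gamma$. The relation $a\lesssim b$ means $a\le O_P(1)\,b$, and $K$ is a generic constant.

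Let $\{h_j\}$ be a uniformly bounded orthonormal basis of $L^2(V_z)$ and put $H_m=(h_0,\dots,h_{m-1})'$. Truncating the expansion of $\beta_0$ gives $\beta_0=C_0H_m+\Delta_m$, with $C_0^\dagger=0$. Set
$$\mathcal Z_{it}=H_m(z_{it})\otimes x_{it},\qquad c_0=\operatorname{vec}C_0,\qquad \tau=\sqrt{m/(NT)}.$$

Let $Y,L,R,e$ and $\mathsf Z_k$ be the $T\times N$ matrices with entries $y_{it}$, $\gamma_{0i}'f_{0t}$, $x_{it}'\Delta_m(z_{it})$, $\varepsilon_{it}$ and $\mathcal Z_{it,k}$, **each divided by $\sqrt{NT}$**. Define $\mathsf Zc=\sum_kc_k\mathsf Z_k$, with adjoint $\mathsf Z'A=(\langle\mathsf Z_k,A\rangle)_k$. Then
$$Y=\mathsf Zc_0+L+R+e.$$
The estimator $(\widehat C,\widehat F)$ of FGP minimizes
$$\|M_F(Y-\mathsf Z\operatorname{vec}C)\|^2+\sum_{j=1}^p\frac{\lambda_j}{NT}\|C_j\|\quad\text{subject to }F'F/T=I_r,\tag{3.1}$$
where $C_j$ is row $j$ of $C$. Put $\widehat\beta_m^*=\widehat C^*H_m$, $\lambda^*=\max_{j\le p^*}\lambda_j$ and $\lambda^\dagger=\min_{j>p^*}\lambda_j$.

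**Assumption 1.**

1. The law of $(\{x_{it},z_{it},\varepsilon_{it}\}_t,\gamma_{0i})$ does not depend on $i$. The process $(\{x_{it},z_{it},\varepsilon_{it}\}_i,f_{0t})$ is strictly stationary and $\alpha$-mixing in $t$. For some $\nu>0$, $E(|\varepsilon_{11}|+\|x_{11}\|)^{4+\nu}<\infty$ and $\sum_t\alpha(t)^{\nu/(2+\nu)}<\infty$.
2. The errors have mean zero and are independent of $\mathcal D$, the $\sigma$-field of all $x_{it},z_{it},f_{0t},\gamma_{0i}$. With $\sigma_{ij}=E\varepsilon_{i1}\varepsilon_{j1}$, we have $\sum_{i,j}|\sigma_{ij}|=O(N)$ and $\sum_{i,j,t,s}|E\varepsilon_{it}\varepsilon_{js}|=O(NT)$.
3. Factors and loadings have finite fourth moments. For fixed positive definite $\Sigma_f,\Sigma_\gamma$, we have $F_0'F_0/T=\Sigma_f+O_P(T^{-1/2})$ and $\Gamma_0'\Gamma_0/N=\Sigma_\gamma+O_P(N^{-1/2})$.

**Assumption 2.** For some $\mu>0$, $\sup_z\|\Delta_m(z)\|=O(m^{-\mu/2})$. With probability tending to one, for all $c$ and all admissible $F$,
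$$\|\mathsf Zc\|\le K\|c\|,\qquad \|M_F(\mathsf Zc)M_\Gamma\|\ge\|c\|/K.$$

These are Assumptions 1 and 2 of FGP in matrix notation. In particular, their matrix $\Omega(F)$ satisfies $c'\Omega(F)c=\|M_F(\mathsf Zc)M_\Gamma\|^2$.

### 3.1 Low Dimensional Case

Let $p$ be fixed and let $\mathsf Z_*$ be the restriction of $\mathsf Z$ to the relevant regressors. Define the symmetric matrix $G$ by $c'Gc=\|M_0(\mathsf Z_*c)M_\Gamma\|^2$. For $z\in V_z$, put
$$B=[H_m'(z)\otimes I_{p^*}]G^{-1},\qquad \Psi=\tau^{-1}B\,\mathsf Z_*'(M_0eM_\Gamma),\qquad b=\tau^{-1}B\,\mathsf Z_*'(M_0RM_\Gamma).$$
Thus $\Psi$ and $b$ are the scaled noise and projection bias of an oracle that knows the relevant regressors and projects out the true factors and loadings.

**Assumption 3.** $m^2/T\to0$, $\lambda^*/(N^{3/4}T)\to0$, $N/T\to\kappa_0<\infty$ and $\lambda^\dagger/(m^{1/2}N^{7/8}T)\to\kappa_1>0$.

**Assumption 4.**

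1. Let $\mathcal X_{Nt}=\{(x_{is},z_{is}):i\le N,\ s\le t\}$. For $s\le t$, $E[f_{0t}'f_{0s}\mid\mathcal X_{Nt}]$ is a constant $a_{ts}$, and $\sum_{s\le t\le T}|a_{ts}|=O(T)$. Each of $NT/m^{\mu+1}$, $mN/T$, $T/N^2$ and $m\lambda^*/\sqrt{NT}$ tends to zero.
2. For every $z\in V_z$, $\Psi\to_DN(0,\Omega_\star)$.

Assumption 3 and the rates in Assumption 4.1 are those of FGP. They too assume a central limit theorem for a linear form in the errors. Their form is $\Psi_1^+$, where
$$\Psi_1^\pm=\tau^{-1}[H_m'(z)\otimes I_{p^*}]\,G_0^{-1}\,\mathsf Z_*'\big(e\pm e\Gamma_0\Sigma_\gamma^{-1}\Gamma_0'/N\big),$$
$$G_0=E[\mathcal Z_{11}^*\mathcal Z_{11}^{*\prime}]-E[\mathcal Z_{11}^*\gamma_{01}']\Sigma_\gamma^{-1}E[\gamma_{01}\mathcal Z_{11}^{*\prime}].$$

**Theorem 3.1.** *Under Assumptions 1–3, the following hold.*

1. *If $m^{\mu+1}/N^{1/4}\to\infty$, which Assumption 4.1 implies, then $\Pr(\widehat C^\dagger=0)\to1$.*
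2. *Under Assumption 4.1, for every $z\in V_z$,*
$$\sqrt{NT/m}\,\big(\widehat\beta_m^*(z)-\beta_0^*(z)\big)=\Psi+b+o_P(1),\qquad \|b\|\lesssim\sqrt{NT/m^\mu}.\tag{3.2}$$
*Hence the left side converges in distribution to $N(0,\Omega_\star)$ if Assumption 4.2 holds and $b=o_P(1)$. For the latter, $NT/m^\mu\to0$ suffices.*

The statement differs from that of FGP in four places.

1. Part 1 has a lower bound on $m$. The proof of their Lemma A.4 tacitly uses the stronger bound $m^{-\mu}=O(N^{-1/2})$.
2. The linear form is $\Psi$ rather than $\Psi_1^+$.
3. The bias $b$ is retained. Its size depends on the Lebesgue constant of the sieve (Belloni et al., 2015), which the assumptions do not keep bounded.
4. The set $\mathcal X_{Nt}$ includes earlier dates. FGP list only date $t$, but their bound on the term $D_{23}$ treats earlier regressors as measurable.

The proof of (3.2) needs only $N/T\to0$, $m/N\to0$ and $\lambda^*=o(\sqrt{NT})$ in place of the last three rates in Assumption 4.1. When $G$ is close to $G_0$, the formula of FGP is recovered with one sign reversed.

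**Corollary 3.1.** *Under Assumptions 1–3 and 4.1, if $\sqrt m\,\|G-G_0\|_{\rm sp}=o_P(1)$, then $\Psi=\Psi_1^-+o_P(1)$.*

### 3.2 High Dimensional Case

The selection argument also gives Theorem 3.3(1) of FGP with no change in its rates. We do not treat their results on choosing the penalty by BIC.

**Corollary 3.2.** *Let $p$ grow, and let Assumptions 1 and 2 hold with the moment bound on $x_{11}$ uniform over its coordinates. Put $\xi=\min(N,T)$. Suppose that $\|e\|_{\rm sp}\lesssim\xi^{-1/2}$ and*
$$\frac{mp}{NT}+p^*m^{-\mu}=O(\xi^{-1/2}),\qquad \frac{p^*\lambda^*}{NT}=o(\xi^{-1/4}),\qquad \frac{\xi^{1/8}\lambda^\dagger}{NT}\to\kappa_3>0.$$
*Then $\Pr(\widehat C^\dagger=0)\to1$.*

## 4 Counterexamples

The four designs below correspond, in order, to the four corrections. They play no part in the proof of Theorem 3.1.

Take $r=p^*=1$, $p=2$, $T=\lfloor N^{3/2}\rfloor$, $\lambda_1=0$ and $\lambda_2=m^{1/2}N^{7/8}T$. On $V_z=[-\frac12,\frac12]$, let $\psi_0=1$ and $\psi_k=\sqrt2\cos(2\pi kz)$. Let $\chi(z)$ be the sign of $z$, with $\chi(0)=1$. By Rudin (1959), there are signs $s_1,s_2,\dots$ with
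$$\sup_\theta\Big|\sum_{k\le n}s_k\exp(\mathrm ik\theta)\Big|=O(\sqrt n).\tag{4.1}$$
Put $I_n=\{k:n\le k<2n,\ s_k=1\}$. Starting with $\psi_0$, order the basis $\{\psi_k,\chi\psi_k\}$ so that each of the nested sets
$$\{\psi_k,\chi\psi_k:k<n\}\cup\{\psi_k:k\in I_n\}$$
is an initial segment. Let $m$ be the size of this set for $n=\lfloor N^{1/10}\rfloor$. Define
$$\varphi_\mu=\chi\sum_{k\ge1}s_kk^{-(\mu+1)/2}\psi_k,\qquad \omega(z)=\lim\|H_m(z)\|^2/m\in\{1,2\}.$$

Unless a design says otherwise, $\varepsilon_{it}$ is standard normal, $z_{it}$ is uniform, and $f_{0t},v_{it},\tilde v_{it}$ are symmetric signs, all independent. The other defaults are $\gamma_{0i}=1$, $x_{it,2}=\tilde v_{it}$, $\beta_{01}=1$ and $\mu=25$.

**Proposition 4.1.** *Each of the following designs satisfies Assumptions 1–3.*

1. *Let $x_{it,1}=v_{it}$, $x_{it,2}=\chi(z_{it})v_{it}+\tilde v_{it}$ and $\beta_{01}=\varphi_\mu$ with $1<\mu<3/2$. Then $\Pr(\widehat C^\dagger=0)\to0$.*
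2. *Let $z_{it}=z_t$ and $x_{it,1}=1+v_{it}$. Assumption 4.1 holds and $\Psi_1^+\to_DN(0,5\omega/4)$, but the left side of (3.2) tends to $N(0,\omega)$. Reversing the sign is not enough, since $\Psi_1^-\to_DN(0,\omega/4)$.*
3. *Let $x_{it,1}=(1+\chi(z_{it})/2)^{1/2}v_{it}$ and $\beta_{01}=\varphi_\mu$ with $24<\mu<25$. Assumption 4 holds, also with $\Psi_1^+$ in place of $\Psi$. At $z=0$, however, $b$ has exact order $\sqrt{NT/m^\mu}\to\infty$.*
4. *Let $x_{it,1}=f_{0t}+v_{it}$, let the $\gamma_{0i}$ be independent and uniform on $\{0,1\}$, and let $\varepsilon_{2i,t}=\varepsilon_{2i-1,t}$ with $N$ even. Assumption 4 holds if $\mathcal X_{Nt}$ contains only date $t$. Yet $N(\widehat\beta_m^*(z)-1)\to_P-1/2$, so the left side of (3.2) diverges.*

In design 1, Theorem 3.1 gives consistent selection as soon as $\mu>3/2$. The exponent in part 1 is therefore sharp for this design.

## 5 Conclusion

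Selection follows from one inequality for the fitted values. The limit law follows from one identity, which shows that the estimator behaves like least squares with the true factors and loadings projected out. The same identity locates the corrections that the original statement needs.

## Appendix A: Proofs

Assumptions 1 and 2 are in force in Appendices A and B. Put
$$d=\operatorname{vec}\widehat C-c_0,\qquad g=R-\mathsf Zd,\qquad u=e+g,\qquad W=Y-\mathsf Z\operatorname{vec}\widehat C=L+u.$$
The fitted common component is $\widehat L=P_{\widehat F}W$ and the residual is $\widehat e=M_{\widehat F}W$. Let $\widehat P$ project on the row space of $\widehat L$, and set
$$\theta_F=\|P_{\widehat F}-P_0\|,\qquad\theta_\Gamma=\|\widehat P-P_\Gamma\|,\qquad \delta=\|R\|+\|\mathsf Z'e\|+\|e\|_{\rm sp}+\frac{\sqrt{p^*}\lambda^*}{NT}.$$

The first lemma collects second moment bounds. The other two are linear algebra.

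**Lemma A.1.** *Let $p$ be fixed.*

1. *$\|R\|\lesssim m^{-\mu/2}$ and $\|e\|_{\rm sp}\lesssim N^{-1/4}+T^{-1/8}$.*
2. *Let $S_1\in\{I,P_0\}$ and $S_2\in\{I,\Gamma_0A\Gamma_0'/N\}$, where $A=O_P(1)$ is symmetric and $\mathcal D$-measurable. Then $\|\mathsf Z'(S_1eS_2)\|\lesssim\tau$. In particular, $\|\mathsf Z'(M_0eM_\Gamma)\|\lesssim\tau$.*
3. *$\|A'e\|\lesssim\|A\|/\sqrt T$ for any $\mathcal D$-measurable $A$ with $T$ rows. Also $\|eP_\Gamma\|\lesssim N^{-1/2}$.*
4. *Under Assumption 4.1, $J=(\mathsf Z_1'P_0,\dots,\mathsf Z_{mp}'P_0)$ satisfies $\|J\|\lesssim\sqrt{m/T}$ and $\|eJ\|\lesssim\tau$.*

**Lemma A.2.** *$\|d\|+\|\widehat L-L\|+\|\mathsf Z'\widehat e\|\lesssim\delta$, whether or not $p$ is fixed.*

**Lemma A.3.** *$\widehat e=W(I-\widehat P)$. If $\delta=o_P(1)$, then*
$$\theta_F\lesssim\|uP_\Gamma\|+\delta\theta_\Gamma,\qquad\theta_\Gamma\lesssim\|P_0u\|+\delta\theta_F.$$

**Proof of Theorem 3.1.**

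(1). Let $[\cdot]_j$ denote the block belonging to regressor $j$. The first-order condition for (3.1) at $F=\widehat F$ gives
$$2\|[\mathsf Z'\widehat e]_j\|\le\lambda_j/(NT),\quad\text{with equality if }\widehat C_j\ne0.\tag{A.1}$$
By Lemmas A.1 and A.2,
$$\|\mathsf Z'\widehat e\|\lesssim\delta\lesssim m^{-\mu/2}+\tau+N^{-1/8}=o(m^{1/2}N^{-1/8}).$$
By Assumption 3, with probability tending to one, equality fails in (A.1) for every $j>p^*$.

(2). Work on the event $\widehat C^\dagger=0$, delete the irrelevant regressors and write $\mathsf Z$ for $\mathsf Z_*$. Assumption 4.1 gives $N/T\to0$, $m/N\to0$ and $m^{-\mu/2}=o(\tau)$. Also $\|g\|\lesssim\delta=o_P(1)$. Inserting Lemma A.1(3) into Lemma A.3 and solving the two inequalities yields
$$\theta_F\lesssim N^{-1/2}+\|g\|,\qquad\theta_\Gamma\lesssim o_P(N^{-1/2})+\|g\|.\tag{A.2}$$

Since $M_0L=0$, we have $M_0\widehat e=M_0u(I-\widehat P)$. Therefore
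$$\widehat e=M_0uM_\Gamma+M_0u(P_\Gamma-\widehat P)+P_0\widehat e.$$
Applying $\mathsf Z'$ and rearranging gives the identity
$$Gd=\mathsf Z'\big(M_0(e+R)M_\Gamma\big)+\zeta_1+\zeta_2,\tag{A.3}$$
where
$$\zeta_1=\mathsf Z'\big(M_0e(P_\Gamma-\widehat P)\big),\qquad \zeta_2=\mathsf Z'\big(M_0g(P_\Gamma-\widehat P)\big)+\mathsf Z'(P_0\widehat e)-\mathsf Z'\widehat e.$$

For any vector $a$, Cauchy–Schwarz gives $|a'\zeta_1|\le\|(M_0\mathsf Za)'e\|\,\theta_\Gamma$. Let $a'$ run over the rows of a $\mathcal D$-measurable matrix $A$, and apply Lemma A.1(3) to the matrices $M_0\mathsf Za$ placed side by side. Then
$$\|A\zeta_1\|\lesssim\|A\|\,T^{-1/2}\theta_\Gamma.\tag{A.4}$$

Since $P_{\widehat F}\widehat e=0$, we have $\langle\mathsf Z_k,P_0\widehat e\rangle=\operatorname{tr}\{(P_0-P_{\widehat F})\widehat e\,\mathsf Z_k'P_0\}$. Moreover $\widehat e=M_{\widehat F}(L+g+e)$ and $\|M_{\widehat F}L\|\lesssim\theta_F$. Lemma A.1(4) thus gives
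$$\|\mathsf Z'(P_0\widehat e)\|\le\theta_F\|\widehat eJ\|\lesssim(N^{-1/2}+\|g\|)^2\sqrt{m/T}.\tag{A.5}$$
Here $N^{-1}\sqrt{m/T}=o((NT)^{-1/2})$ because $m/N\to0$. By (A.1), $\|\mathsf Z'\widehat e\|=o((NT)^{-1/2})$ as well. Hence
$$\|\zeta_2\|\lesssim\|g\|(\theta_\Gamma+\|g\|)+o((NT)^{-1/2}).\tag{A.6}$$

We now use (A.3) twice. First take $A=I$ in (A.4). By (A.2), both remainders are $o_P(\tau+\|g\|)$. Since $\|G^{-1}\|_{\rm sp}\lesssim1$, Lemma A.1 gives
$$\|g\|\lesssim\|R\|+\|d\|\lesssim\tau+o_P(\|g\|).$$
So $\|g\|\lesssim\tau=o(T^{-1/2})$. It follows that $\theta_\Gamma=o_P(N^{-1/2})$ and $\|\zeta_2\|=o_P((NT)^{-1/2})$.

Next take $A=B$, for which $\|B\|\lesssim\sqrt m$. Then $B(\zeta_1+\zeta_2)=o_P(\tau)$. Finally,
$$\widehat\beta_m^*(z)-\beta_0^*(z)=BGd-\Delta_m^*(z),\qquad\|\Delta_m^*(z)\|=o(\tau).$$
Multiplying (A.3) by $\tau^{-1}B$ proves (3.2), with $\|b\|\lesssim\tau^{-1}\sqrt m\,\|R\|\lesssim\sqrt{NT/m^\mu}$. Slutsky's theorem gives the limit law. ∎

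**Proof of Corollary 3.1.** Put $A=\sqrt N\{(\Gamma_0'\Gamma_0/N)^{-1}-\Sigma_\gamma^{-1}\}=O_P(1)$. The arguments of $\mathsf Z_*'$ in $\Psi_1^-$ and $\Psi$ differ by
$$P_0eM_\Gamma+N^{-1/2}e\Gamma_0A\Gamma_0'/N.$$
By Lemma A.1, the images of these two terms have norms at most $\|J\|\|P_0e\|\lesssim\sqrt m/T$ and $O_P(\tau/\sqrt N)$. Both are $o_P(\tau/\sqrt m)$. The same holds for $(G_0^{-1}-G^{-1})\mathsf Z_*'(M_0eM_\Gamma)$. Now use $\|H_m(z)\|=O(\sqrt m)$. ∎

**Proof of Corollary 3.2.** Direct calculation gives $E\|R\|^2=O(p^*m^{-\mu})$ and $E\|\mathsf Z'e\|^2=O(mp/(NT))$. Hence $\delta\lesssim\xi^{-1/4}=o(\lambda^\dagger/(NT))$. Apply Lemma A.2 and (A.1). ∎

## Appendix B: Proofs of the Preliminary Lemmas

We use the inequality of Davydov (1968). If $U,V$ have mixing coefficient $\alpha$ and $q>2$, then $|\operatorname{Cov}(U,V)|\le K\alpha^{1-2/q}(E|U|^qE|V|^q)^{1/q}$.

**Proof of Lemma A.1.**

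(1). First, $E\|R\|^2\le E\|x_{11}\|^2\sup_z\|\Delta_m(z)\|^2$. Next, apply Davydov's inequality to the products $\varepsilon_{it}\varepsilon_{jt}$ with $q=2+\nu/2$:
$$E\|e\|_{\rm sp}^4\le E\|e'e\|^2\le\frac1{N^2}\sum_{i,j}\sigma_{ij}^2+\frac KT\Big(1+\sum_{t\le T}\alpha(t)^{\nu/(4+\nu)}\Big)=O(N^{-1}+T^{-1/2}).$$
The last step uses Cauchy–Schwarz and $2\nu/(4+\nu)\ge\nu/(2+\nu)$.

(2). Coordinate $k$ equals $(NT)^{-1}\sum_{i,t}w_{ti}\varepsilon_{it}$, where $w=\sqrt{NT}\,S_1\mathsf Z_kS_2$. Consider the event in $\mathcal D$ on which $A$, $\Gamma_0'\Gamma_0/N$, $(F_0'F_0/T)^{\pm1}$ and all $\mathsf Z_k$ have norm at most $K$. Its probability is eventually as close to one as we wish, if $K$ is large. Set $w=0$ off this event. In the four cases, Cauchy–Schwarz bounds $w_{ti}^2$ by a constant times
$$\mathcal Z_{it,k}^2,\qquad\frac{\|\gamma_{0i}\|^2}N\sum_j\mathcal Z_{jt,k}^2,\qquad\frac{\|f_{0t}\|^2}T\sum_s\mathcal Z_{is,k}^2,\qquad\|f_{0t}\|^2\|\gamma_{0i}\|^2.$$
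Each has bounded mean by the fourth moment conditions. Assumption 1.2 then gives $E(\sum w_{ti}\varepsilon_{it})^2=O(NT)$, uniformly in $k$. Sum over $k$.

(3). The $(t,s)$ entry of $E[ee']$ is $T^{-1}E\varepsilon_{1t}\varepsilon_{1s}$. Its absolute row sums are $O(1/T)$, by Davydov's inequality with $q=2+\nu$. Hence $E[\|A'e\|^2\mid\mathcal D]\le K\|A\|^2/T$.

If instead $A$ is $\mathcal D$-measurable with $N$ rows $a_i'$, then
$$E\|eA\|^2=\frac1N\sum_{i,j}\sigma_{ij}E[a_i'a_j]\le K\max_iE\|a_i\|^2.\tag{B.1}$$
Taking $A=\Gamma_0/\sqrt N$ bounds $\|eP_\Gamma\|$.

(4). Conditioning on the history at the later of two dates gives
$$E\Big\|\sum_t\mathcal Z_{it,k}f_{0t}\Big\|^2\le2\sum_{s\le t}|a_{ts}|\,E|\mathcal Z_{it,k}\mathcal Z_{is,k}|\le KT.$$
So each row of $A=T^{-1/2}(\mathsf Z_1'F_0,\dots,\mathsf Z_{mp}'F_0)$ has second moment $O(\tau^2)$. Thus $\|J\|\lesssim\|A\|\lesssim\sqrt N\tau$, and (B.1) gives $\|eJ\|\lesssim\|eA\|\lesssim\tau$. ∎

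**Proof of Lemma A.2.** Put $D=\mathsf Zd+\widehat L-L$, so that $\widehat e=R+e-D$. Since $M_{\widehat F}\widehat L=0$ and $LM_\Gamma=0$,
$$M_{\widehat F}DM_\Gamma=M_{\widehat F}(\mathsf Zd)M_\Gamma.$$
Assumption 2 gives $\|d\|\lesssim\|D\|$, and hence $\|\widehat L-L\|\lesssim\|D\|$. Comparing (3.1) with its value at $C_0$ and the normalized $F_0$ gives
$$\|R+e-D\|^2\le\|R+e\|^2+\sqrt{p^*}\lambda^*\|d\|/(NT).$$
Expand the square and use $\operatorname{rank}(\widehat L-L)\le2r$:
$$\|D\|^2\le2\|R\|\|D\|+2\|\mathsf Z'e\|\|d\|+2\sqrt{2r}\,\|e\|_{\rm sp}\|\widehat L-L\|+\frac{\sqrt{p^*}\lambda^*}{NT}\|d\|\lesssim\delta\|D\|.$$
Thus $\|D\|\lesssim\delta$, and $\|\mathsf Z'\widehat e\|\le\|\mathsf Z'e\|+\|\mathsf Z'(R-D)\|\lesssim\delta$. ∎

**Proof of Lemma A.3.** This is Wedin's argument. The penalty does not involve $F$, so $\widehat L$ is a closest matrix to $W$ of rank at most $r$. In particular it is closest among matrices with rows in its own row space. Hence $\widehat L=W\widehat P$, and so
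$$M_0\widehat L=M_0u\widehat P,\qquad\widehat LM_\Gamma=P_{\widehat F}uM_\Gamma.$$
By Assumption 1.3 and $\|\widehat L-L\|=o_P(1)$, the $r$th singular value of $\widehat L$ is bounded away from zero with probability tending to one. Projectors $P,Q$ of equal rank satisfy $\|P-Q\|=\sqrt2\|(I-P)Q\|$. Therefore
$$\theta_F\lesssim\|M_0\widehat L\|\le\|uP_\Gamma\|+\|u\|_{\rm sp}\theta_\Gamma,\qquad \theta_\Gamma\lesssim\|\widehat LM_\Gamma\|\le\|P_0u\|+\|u\|_{\rm sp}\theta_F.$$
Finally, $\|u\|_{\rm sp}\lesssim\delta$ by Lemma A.2. ∎

## Appendix C: Proof of Proposition 4.1

Assumptions 1 and 3 are immediate. By (4.1), $|I_n|\sim n/2$ and $n^{-1}\sum_{k\in I_n}\psi_k(z)^2$ converges, so $\omega(z)$ exists. Summation by parts in (4.1) gives $\sup|\Delta_m|=O(m^{-\mu/2})$ for $\varphi_\mu$. In designs 2–4, the stated version of Assumption 4.1 holds with $a_{ts}=1\{t=s\}$.

Obtain $\mathsf Z^\circ$ from $\mathsf Z$ by centring each entry conditionally on $f_{0t}$, and also on $z_t$ in design 2. In designs 1 and 3 nothing changes. In designs 2 and 4, $(\mathsf Z-\mathsf Z^\circ)c$ has rank at most one and is annihilated by $M_\Gamma$ and $M_0$ respectively.

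Each $\sqrt{NT}\,\mathsf Z_k^\circ$ has independent rows with bounded, centred, uncorrelated entries. The calculation in Lemma A.1(1) then gives $E\|\mathsf Z_k^\circ\|_{\rm sp}^4=O(1/N)$. Hence, uniformly in $c$,
$$\|\mathsf Z^\circ c\|_{\rm sp}\lesssim\sqrt m\,N^{-1/4}\|c\|\lesssim N^{-1/5}\|c\|.\tag{C.1}$$
By Chebyshev's inequality, the Gram matrices of $\mathsf Z$ and $\mathsf Z^\circ$ are within $O_P(m/\sqrt T)$ of their means, whose eigenvalues lie in $[1/3,3]$. Call the second mean $\Sigma$. Likewise $\mathsf Z'R=E\mathsf Z'R+o_P(m^{-\mu/2})$.

The matrix $M_F(\mathsf Zc)M_\Gamma-\mathsf Z^\circ c$ has rank at most three. By (C.1), its inner product with $\mathsf Z^\circ c$ is $o_P(\|c\|^2)$, uniformly in $F$ and $c$. This proves Assumption 2. Also by (C.1),
$$\|M_0(\mathsf Zc)M_\Gamma-\mathsf Z^\circ c\|\lesssim N^{-1/5}\|c\|,\qquad\|G-\Sigma_*\|_{\rm sp}\lesssim N^{-1/5},\tag{C.2}$$
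where $\Sigma_*$ is the block of $\Sigma$ for the first regressor. Below, $\ell$ is the first unit vector of $\mathbb R^m$.

(1). Here $\delta\lesssim m^{-\mu/2}$ and $\lambda_2/(NT)=o(m^{-\mu/2})$. By (C.1), $\mathsf Z'(\widehat L-L)=o_P(\delta)$. So (A.1) gives
$$\Sigma d=E\mathsf Z'R+o_P(m^{-\mu/2}).$$
The first block of $E\mathsf Z'R$ is zero. The second has entry $k^{-(\mu+1)/2}$ at $\psi_k$ for each $k\in I_n$, so its norm is at least $m^{-\mu/2}/K$. If $\widehat C^\dagger=0$, the first block of the equation forces $d=o_P(m^{-\mu/2})$, which contradicts the second.

(2). Here $\Sigma_*=I$, $G_0=2I-\ell\ell'$ and $b=0$. Given $\mathcal D$, $\Psi$ is normal with variance $H_m'G^{-1}H_m/m\to_P\omega$, and Theorem 3.1 applies.

The score in $\Psi_1^\pm$ weights $\varepsilon_{it}$ by $H_m(z_t)(x_{it,1}\pm\bar x_{t,1})$, where the bar is the average over $i$. The Gram matrix of these weights is within $o_P(1)$ of its mean, which is $(5+3/N)I$ for the plus sign and $(1-1/N)I$ for the minus sign. So $\Psi_1^\pm$ is conditionally normal, and its conditional and unconditional variances tend to $5\omega/4$ and $\omega/4$ for the two signs.

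(3). Here $G_0=\Sigma_*$ is block diagonal. It has a block with diagonal $1$ and off-diagonal $1/2$ for each pair $(\psi_k,\chi\psi_k)$ with $k<n$, and it is the identity elsewhere. Both $\Psi$ and $\Psi_1^+$ are conditionally normal with limiting variance $\lim H_m'\Sigma_*^{-1}H_m/m$, which exists by (4.1).

The vector $E\mathsf Z_*'R$ has entry $k^{-(\mu+1)/2}/2$ at $\psi_k$ for $k\in I_n$, and zeros elsewhere. At $z=0$, (C.2) therefore gives
$$\tau b=2^{-1/2}\sum_{k\in I_n}k^{-(\mu+1)/2}+o_P(m^{(1-\mu)/2}).$$
This has exact order $m^{(1-\mu)/2}$, as claimed.

(4). Here $\Sigma_*=2I-\ell\ell'$. Centred regressors of different units are uncorrelated. By (C.2) and Chebyshev's inequality, the conditional variance of $\Psi$ is thus $H_m'G^{-1}H_m/m+o_P(1)\to_P\omega/2$. So Assumption 4.2 holds.

Relations (A.2)–(A.4) did not use the condition on $a_{ts}$. A standard Gaussian $T\times N$ matrix has spectral norm $O_P(\sqrt T+\sqrt N)$, so $\|e\|_{\rm sp}\lesssim N^{-1/2}$. In place of (A.5) we then have
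$$\|P_0\widehat e\|\le\theta_F\|\widehat e\|_{\rm sp}\lesssim N^{-1}+\|g\|^2.$$
Now (A.3) gives $\|g\|\lesssim1/N$, $\theta_\Gamma=o_P(N^{-1/2})$ and
$$\widehat\beta_m^*(z)-1=\langle\mathsf Z_*B',P_0\widehat e\rangle+o_P(1/N).$$

Let $\bar f,\bar\gamma,\iota$ be the unit vectors along $F_0$, $\Gamma_0$ and $(1,\dots,1)'$. By (C.1) and (C.2), $(\mathsf Z_*B')'\bar f=(B\ell)\iota+o_P(1)=\iota+o_P(1)$. The inner product above is therefore $\bar f'\widehat e\iota+o_P(1/N)$.

Write $\widehat P=\hat\gamma\hat\gamma'$ with $\hat\gamma'\bar\gamma\ge0$. From $\widehat L'\widehat e=0$ we obtain
$$\|L\|(\bar\gamma'\hat\gamma)\,\bar f'\widehat e\iota=-(u\hat\gamma)'\widehat e\iota=-\bar\gamma'e'eM_\Gamma\iota+o_P(1/N).$$
Asymptotically half of the $N/2$ pairs have unequal loadings, so the law of large numbers gives $N\bar\gamma'e'eM_\Gamma\iota\to_P\sqrt2/4$. Since $\|L\|\to_P1/\sqrt2$ and $\bar\gamma'\hat\gamma\to_P1$, we conclude that $N(\widehat\beta_m^*(z)-1)\to_P-1/2$. Divergence follows from $N\tau\to0$. ∎
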